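# Sharp Tradeoffs Between Risk and Connectivity in Consensus Networks with Unequal Link Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For noisy undirected consensus networks with one common delay $\tau$, Somarakis, Ghaedsharaf and Motee proved hard limits on risk and on effective resistance, and a tradeoff between the two. We study how far these results can be improved when each link has its own constant delay in $[\tau,N\tau]$. Let $\Gamma$ be the normalized reciprocal of the effective resistance and $V$ the normalized squared risk of the worst agent. A common delay forces $\Gamma<\pi/2$ and $V\ge v_*\approx1.532$. For nonnegative gains and $N\to\infty$, we show that the largest stable $\Gamma$ is $e^{\Theta(N)}$, and that the largest $\Gamma$ with $V\le v_*$ is $e^{\Theta(\sqrt N)}$. In the range $\sqrt N\ll\log\Gamma\ll N$, the least risk satisfies
$$\log V\sim\frac4\pi\,\frac{(\log\Gamma)^2}{N}.$$
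With gains of either sign, $4/\pi$ becomes $1$. The limits hold for every graph and every network size. The matching examples are complete graphs with designed delays and sufficiently many agents.

## 1 Introduction

Strong coupling helps a consensus network resist persistent disturbances. When measurements arrive late, it also causes overcorrection and large fluctuations. Somarakis, Ghaedsharaf and Motee [1] quantified this conflict for a common delay $\tau$. They bounded from below the effective resistance of the coupling graph, the value-at-risk of a disagreement observable, and a product involving both. An agent cannot shorten its latency, but it can lengthen the delay of a link by buffering measurements. It is therefore natural to ask how much of the conflict is due to latency, and how much to the equality of the delays.

The least variance under a common delay goes back to [2], and later work on design and cascading risk [3,4] retains that assumption. For unequal delays, Bliman and Ferrari-Trecate [5] found the exact condition for stability under all delays below a given bound. They also observed that particular assignments can be stable beyond it. Spreading a delay can stabilize a scalar loop [6], and extra delays or memory can reduce noise [7,8,9]. To our knowledge, no earlier work determines how connectivity and risk scale under the best assignment of delays.

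We show that delays in $[\tau,N\tau]$ can beat both hard limits of [1] at once, the limit on connectivity by a factor $e^{c\sqrt N}$. A much weaker tradeoff survives, and we determine its leading constant for $\sqrt N\ll\log\Gamma\ll N$. The constant $4/\pi$ is the price of using only nonnegative gains.

Several tools are borrowed. The lower bound uses a weighted Bode integral (see [10] for delayed loops), with a test function chosen in the manner of the linear programming bounds of Cohn and Elkies [11]. Lemma 2 is akin to estimates for comb mappings [12]. The construction is a form of lag compensation built on a Krein system with constant coefficient [13]. Its positivity is proved by adapting the saddle-point method used for high powers of polynomials [14,15]. The appendices contain the proofs.

## 2 Preliminaries

We write $\mathbb C_+=\{\operatorname{Re}s\ge0\}$, $\delta_\theta$ for the unit mass at $\theta$, and $\hat\mu(s)=\int e^{-st}\mu(dt)$ for the Laplace transform of a measure or function. The number $z\approx0.7391$ solves $\cos z=z$.

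*Graphs:* For a connected weighted graph on $n\ge2$ nodes with nonzero Laplacian eigenvalues $\lambda_2\le\dots\le\lambda_n$, the total effective resistance is $\Xi=n\sum_{k\ge2}\lambda_k^{-1}$.

*Complex analysis:* We use the Paley–Wiener theorem and the following facts [16,17]. If $G$ is bounded and analytic on $\mathbb C_+$, then $|G|\le\sup_y|G(\mathrm iy)|$, and for $r>0$,
$$\log|G(r)|\le\int_{\mathbb R}\log|G(\mathrm iy)|\,\frac{r\,dy}{\pi(r^2+y^2)}.\tag{1}$$
By Landau's theorem, the Laplace transform of a function of constant sign on a half-line is singular at its abscissa of convergence, if that abscissa is finite.

## 3 Problem Statement

Consider the network
$$dx_i(t)=\sum_{j\ne i}k_{ij}\big(x_j(t-\tau_{ij})-x_i(t-\tau_{ij})\big)\,dt+b\,dw_i(t),\tag{2}$$
where $b>0$ and the $w_i$ are independent standard Brownian motions.

**Assumption 1.** The gains $k_{ij}=k_{ji}\ge0$ define a connected graph. The delays are constant and satisfy $\tau_{ij}=\tau_{ji}\in[\tau,N\tau]$, where $\tau>0$ and $N\ge1$.

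**Assumption 2.** The network is *stable*: without noise, disagreement decays exponentially.

The deviation $y_i=x_i-\frac1n\sum_jx_j$ has a centered Gaussian steady state $\bar y_i$ with variance $\bar\sigma_i^2$. Its value-at-risk at level $\varepsilon$ is $\mathcal R_\varepsilon(|\bar y_i|)=\sqrt2\,\mathrm{erf}^{-1}(1-\varepsilon)\,\bar\sigma_i$.

**Definition 1.** The *connectivity* and the *normalized squared risk* of (2) are
$$\Gamma=\frac{n(n-1)\tau}{\Xi},\qquad V=\frac{n}{n-1}\,\frac{\max_i\bar\sigma_i^2}{b^2\tau}.$$

Thus $\Gamma$ is the harmonic mean of the $\tau\lambda_k$, and the risk of the worst agent is proportional to $\sqrt V$. For $N=1$, the hard limits of [1] read
$$\Gamma<\frac\pi2,\qquad V\ge v_*:=\frac1{2(1-\sin z)}.\tag{3}$$
In particular, $V/\Gamma$ is bounded away from zero. This ratio is the normalized square of the product $\mathcal R_\varepsilon\sqrt\Xi$ studied there.

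Our problem is to describe the attainable pairs $(\Gamma,V)$ for large $N$. By rescaling, we take $\tau=b=1$ from now on.

## 4 The Output in the Frequency Domain

Put $m=n-1$, and restrict
$$L(s)=\sum_{i<j}k_{ij}e^{-s\tau_{ij}}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$$
to $\mathbf 1^\perp$. Define
$$\Delta(s)=sI+L(s),\qquad D(s)=\det\Delta(s),\qquad u(\omega)=\tfrac1m\log|D(\mathrm i\omega)|.$$
Stability is equivalent to $D\ne0$ on $\mathbb C_+$ [18]. The steady-state covariance on $\mathbf 1^\perp$ is $\frac1{2\pi}\int\Delta(\mathrm i\omega)^{-1}\Delta(\mathrm i\omega)^{-*}d\omega$, and $V$ is at least $1/m$ times its trace. The inequalities between arithmetic, geometric and harmonic means give
$$V\ge\frac1{2\pi}\int_{\mathbb R}e^{-2u(\omega)}d\omega,\qquad u(0)\ge\log\Gamma.\tag{4}$$

The shortest delay imposes a conservation law on $u$.

**Lemma 1.** Let $\kappa$ be real, even, continuous and zero outside $[-2,2]$, and let $K(\omega)=\int\kappa(t)e^{-\mathrm i\omega t}dt$. Then
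$$\frac1{2\pi}\int_{\mathbb R}K(\omega)\big(u(\omega)-\log|\omega|\big)d\omega=\frac2m\sum_{i<j}k_{ij}\int_{\tau_{ij}}^\infty\kappa(t)\,dt.$$

The longest delay prevents a peak of $u$ at zero from being narrow.

**Lemma 2.** For $\Omega>0$, let $\chi(\omega)=1$ if $|\omega|\le\Omega$, and $\chi(\omega)=1-\sqrt{1-\Omega^2/\omega^2}$ otherwise. Then $\int\chi=\pi\Omega$ and
$$\frac1\pi\int_{\mathbb R}\chi u\,d\omega\ge\Omega\,u(0)-\frac{N\Omega^2}4.$$

## 5 Fundamental Limits and Tradeoffs

The first two results apply to every network satisfying Assumptions 1 and 2.

**Theorem 1.** The connectivity satisfies $\Gamma\le e^{4N}$.

**Theorem 2.** There are absolute constants $c_0,C_0>0$ such that, if $\Gamma\ge e^g$ and $0<g\le c_0N$, then
$$\log V\ge\frac4\pi\,\frac{g^2}N-C_0.$$

The constant $4/\pi$ cannot be increased. In the next two results, a *designed network* is a stable network on the complete graph with equal positive gains and delays in $[1,N]$.

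**Theorem 3.** For every $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ with the following property. If $1\le g\le c_\epsilon N$, then for all $n\ge n_0(\epsilon,g,N)$ there is a designed network with
$$\Gamma\ge e^g,\qquad\log V\le\Big(\frac4\pi+\epsilon\Big)\frac{g^2}N+C_\epsilon.$$

**Theorem 4.** There are $c>0$ and $v<v_*$ such that, for all large $N$ and all $n\ge n_0(N)$, some designed network has
$$\Gamma\ge e^{c\sqrt N},\qquad V\le v.$$
In this network, every observable $\mathbf c^T\mathbf x$ with $\mathbf c\perp\mathbf 1$ has steady-state variance at most $v\|\mathbf c\|^2$.

Thus both limits in (3) can be beaten together without shortening any delay, and $V/\Gamma$ can be made arbitrarily small.

**Corollary 1.** Optimize over networks of all sizes that satisfy Assumptions 1 and 2, and let $N\to\infty$.

1. The supremum of $\Gamma$ is $e^{\Theta(N)}$.
2. For fixed $\bar v\ge v_*$, the supremum of $\Gamma$ subject to $V\le\bar v$ is $e^{\Theta(\sqrt N)}$.
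3. If $g/\sqrt N\to\infty$ and $g/N\to0$, the infimum of $\log V$ subject to $\Gamma\ge e^g$ is $(4/\pi+o(1))\,g^2/N$.

Now allow negative gains. Stability still makes $L(0)$ positive definite on $\mathbf 1^\perp$, because the symmetric matrix $\Delta(\sigma)$ is nonsingular for all $\sigma\ge0$ and positive definite for large $\sigma$. So $\Xi$ and $\Gamma$ remain defined.

**Theorem 5.** If symmetric gains of either sign are allowed, Theorems 2 and 3 hold with $4/\pi$ replaced by $1$. The gains in the examples then have equal absolute values.

## 6 Exploiting Link Delays

A large complete graph can imitate a scalar equation with a distributed delay. Call a finite real measure $\mu$ on $[1,N]$ *stable* if $s+\hat\mu(s)\ne0$ on $\mathbb C_+$, and put
$$V(\mu)=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|\mathrm i\omega+\hat\mu(\mathrm i\omega)|^2}.$$
For $0<x<\pi/2$, the measure $x\delta_1$ is stable and $V(x\delta_1)=\cos x/(2x(1-\sin x))$ [1]. In particular, $V(z\delta_1)=v_*$.

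**Lemma 3.** Let $\mu$ be stable, with total variation $\|\mu\|$, and let $0<\epsilon<1$. For all large $n$ there is a stable network on the complete graph, with delays in $[1,N]$ and gains $\pm\|\mu\|/n$, such that $\Gamma\ge(1-\epsilon)\hat\mu(0)$. Every $\mathbf c^T\mathbf x$ with $\mathbf c\perp\mathbf 1$ has steady-state variance at most $(1-\epsilon)^{-2}V(\mu)\|\mathbf c\|^2$. If $\mu\ge0$, all gains are positive.

One additional delay already lowers the variance.

**Lemma 4.** There are $\theta\ge1$ and $\epsilon>0$ such that $\mu_0=z\delta_1+\epsilon\delta_\theta$ is stable and $V(\mu_0)<v_*$.

To raise the connectivity, we multiply the characteristic function by a filter that is large at zero and nowhere small on $\mathbb C_+$.

**Definition 2.** The class $\mathcal F_T$ consists of the functions $F=1+\hat\psi$, where $\psi\ge0$ has bounded variation, vanishes outside $[1,T]$, and satisfies
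$$d\psi(t)+z\,\psi(t-1)\,dt\ge0.\tag{5}$$

**Lemma 5.** If $F\in\mathcal F_T$, then $F^j\in\mathcal F_{jT}$ for every integer $j\ge1$. If also $\mu_0\ge z\delta_1$ is supported in $[1,\theta]$, then $(s+\hat\mu_0)F=s+\hat\mu$ for a measure $\mu\ge0$ on $[1,T+\theta]$.

**Definition 3.** A *profile* is a function $h$ that vanishes for $t<1$, is $C^1$ on $[1,\infty)$ with exponentially decaying derivative, and satisfies $h(1)>0$, $h'>0$ on $[1,2]$, and $h(\infty)>0$. Put
$$a=h(\infty),\qquad\rho=-\inf_{\omega\ne0}\operatorname{Re}\hat h(\mathrm i\omega),$$
where $\hat h$ is continued analytically to the imaginary axis. The profile is *admissible* if $\psi_\infty=\sum_{k\ge1}h^{*k}/k!$ is nondecreasing.

**Proposition 1.** For an admissible profile and all large $T$, there is $F_T\in\mathcal F_T$ such that, as $T\to\infty$,
$$\inf_{\mathbb C_+}|F_T|\ge(1-o(1))e^{-\rho},\qquad F_T(0)\ge(1-o(1))e^{-\rho}\cosh\sqrt{aT}.$$

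Such a filter adds about $\sqrt{aT}$ to $\log\Gamma$ and at most about $2\rho$ to $\log V$. The relevant quantity is therefore $2\rho/a$.

**Proposition 2.** For every $\epsilon>0$ there is an admissible profile with $2\rho/a<4/\pi+\epsilon$.

## 7 Discussion

Latency alone places no bound on connectivity, even at the least risk allowed in [1]. A bound appears only when the longest delay, and hence the memory of the agents, is also restricted.

Effective resistance measures the response to constant disturbances, and we claim no improvement in convergence speed. Theorem 2 concerns the worst agent, not an arbitrary prescribed observable. The examples need many agents because each link carries only one delay. If each link may use the whole kernel $\mu/n$, then $L(s)=\hat\mu(s)I$ and they work for every $n\ge2$.

We have not determined the sharp constants when $\log\Gamma$ has order exactly $\sqrt N$ or $N$, nor what sparse graphs can attain.

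## Appendix A. Delay Differential Equations

**Proof of Lemma 4.** Let $\Delta_0(s)=s+ze^{-s}$, and let $\varphi$ be the fundamental solution, so that $\hat\varphi=1/\Delta_0$. For fixed $\theta$, stability persists for small $\epsilon$. Expanding $1/(\Delta_0+\epsilon e^{-\theta s})$ and using Plancherel's identity gives
$$V(z\delta_1+\epsilon\delta_\theta)=v_*-2\epsilon G(\theta)+O(\epsilon^2),\qquad G(\theta)=\int_0^\infty\varphi(t+\theta)(\varphi*\varphi)(t)\,dt.$$
The function $G$ decays exponentially in both directions. Near the imaginary axis,
$$\int_1^\infty G(\theta)e^{-s\theta}d\theta=\frac1{\Delta_0(s)\Delta_0(-s)^2}-\int_{-\infty}^1G(\theta)e^{-s\theta}d\theta.$$
The right side is meromorphic in the left half-plane, with poles exactly at the zeros of $\Delta_0$. There are infinitely many such zeros. None is real, since $\min_{\mathbb R}\Delta_0=1+\log z>0$.

If $G\le0$ on $[1,\infty)$, Landau's theorem would make the left side entire, a contradiction. Hence $G(\theta)>0$ for some $\theta\ge1$. ∎

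**Lemma 6.** Let $a>0$ and $\Theta(x)=\sum_{j\ge0}x^j/(j!(j+1)!)$. Put
$$e_T(t)=a(1-t/T)\,\Theta\big(at(1-t/T)\big)\quad(0\le t\le T),$$
and $e_T=0$ elsewhere. Then $E_T=1+\hat e_T$ satisfies $|E_T|\ge1$ on $\mathbb C_+$ and $E_T(0)=\cosh\sqrt{aT}$.

*Proof.* With $q=\sqrt{a/T}$, solve
$$A'=qB,\qquad B'=qA-sB,\qquad A(0)=1,\quad B(0)=0.$$
Picard iteration gives
$$A(T)=1+\sum_{k\ge1}q^{2k}\int_{0<x_1<\dots<x_{2k}<T}e^{-s\sum_j(x_{2j}-x_{2j-1})}dx.$$
The sum in the exponent has volume density $t^{k-1}(T-t)^k/((k-1)!\,k!)$, so $A(T)=E_T(s)$. For $s\in\mathbb C_+$ we have $(|A|^2-|B|^2)'=2\operatorname{Re}s\,|B|^2\ge0$, so $|A(T)|\ge1$. At $s=0$, $A(T)=\cosh qT$. ∎

## Appendix B. Proofs of Technical Results

For a stable network, there are constants depending on the network such that
$$|D(s)|\le C(1+|s|)^me^{mN\max(0,-\operatorname{Re}s)}\ \text{ on }\mathbb C,\qquad|D(s)|\ge c(1+|s|)^m\ \text{ on }\mathbb C_+.\tag{6}$$
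Let $\Lambda(s)=\frac1m\log(D(s)/s^m)$, with the branch that is real for $s>0$. Expanding the logarithm for large $\operatorname{Re}s$ gives
$$\Lambda(s)=\frac2{ms}\sum_{i<j}k_{ij}e^{-s\tau_{ij}}+O\big(e^{-2\operatorname{Re}s}|s|^{-2}\big).\tag{7}$$

**Proof of Lemma 1.** In $\mathbb C_+$, the function $\Lambda$ is $O(1/|s|)$ at infinity and has only a logarithmic singularity at $0$. By the Paley–Wiener theorem, $\Lambda=\hat h$ for a real $h\in L^2(0,\infty)$. Moving the inversion contour to the right shows that the remainder in (7) contributes nothing for $t<2$. Thus
$$h(t)=\frac2m\sum_{i<j}k_{ij}\mathbf 1_{\{t\ge\tau_{ij}\}}\quad\text{for almost every }t\in(0,2).$$
Plancherel's identity gives $\frac1{2\pi}\int K(\omega)\Lambda(\mathrm i\omega)d\omega=\int_0^2\kappa h$. Take real parts. ∎

**Proof of Lemma 2.** Fix $r>0$. Since $D(\zeta)D(-\zeta)$ is even, substituting $\zeta^2=s^2-r^2$ defines an entire function $G(s)$. One of the two roots $\zeta$ lies within distance $r$ of $s$. By (6), $G(s)e^{-mNs}(1+s)^{-2m}$ is therefore bounded on $\mathbb C_+$.

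Apply (1), which is an equality for the factor $(1+s)^{-2m}$. Since $G(r)=D(0)^2$ and $G(\mathrm iy)=|D(\mathrm i\sqrt{y^2+r^2})|^2$, we obtain
$$u(0)\le\frac{Nr}2+\frac2\pi\int_r^\infty u(\omega)\frac{r\,d\omega}{\omega\sqrt{\omega^2-r^2}}.$$
Integrate over $0<r<\Omega$ and use
$$\int_0^{\min(\Omega,\omega)}\frac{r\,dr}{\omega\sqrt{\omega^2-r^2}}=\chi(\omega).$$
Fubini's theorem applies because $u$ grows only logarithmically. The same integration with $u$ replaced by $1$ gives $\int\chi=\pi\Omega$. ∎

**Proof of Theorem 1.** For $\sigma\ge0$, the function $e^{-mNs}D(\sigma-s)/D(\sigma+s)$ is bounded on $\mathbb C_+$ by (6), and has modulus one on the imaginary axis. Its modulus is therefore at most one. Differentiating in $\operatorname{Re}s$ at the axis shows that
$$Z:=\frac{D'}{mD}=\frac1s+\Lambda'\quad\text{satisfies}\quad\operatorname{Re}Z\ge-\frac N2\ \text{ on }\mathbb C_+.$$
Both terms of
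$$W=\frac N{N+Z}-\frac N{N+1/s}$$
lie in the disc $|w-1|\le1$, so $|W|\le2$. By (7) and Cauchy's estimate, $e^sW$ is bounded on $\mathbb C_+$. Hence $|W(s)|\le2e^{-\operatorname{Re}s}$.

If $\sigma\ge1$ and $\Lambda'(\sigma)<0$, then $W(\sigma)\ge-N\Lambda'(\sigma)/(N+1)^2$. So $-\Lambda'(\sigma)\le8Ne^{-\sigma}$ for all $\sigma\ge1$, and $\Lambda(1)\le8N/e$. Finally,
$$\log\Gamma\le u(0)=\Lambda(1)-\int_0^1Z\,d\sigma\le\frac{8N}e+\frac N2<4N.\qquad∎$$

**Proof of Theorem 2.** For $|t|\le2$, let
$$\kappa_0(t)=\frac12\Big[(2-|t|)\cos\frac{\pi t}2+\Big(1-\frac2\pi\Big)\sin\frac{\pi|t|}2\Big],$$
and let $\kappa_0=0$ elsewhere. This is $\pi/4$ times the autocorrelation of $\sin(\pi x/2)\mathbf 1_{[0,2]}$, plus $1-\pi/4$ times that of $\cos(\pi x/2)\mathbf 1_{[0,2]}$. Hence $\kappa_0(0)=1$, and its Fourier transform satisfies
$$K_0\ge0,\qquad K_0(0)=4/\pi,\qquad K_0(\omega)=O(\omega^{-2}).$$

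For $0<x\le\pi/2$,
$$\kappa_0(2-2x/\pi)=\frac{\sin x}\pi\Big(\frac\pi2-1-x\cot x\Big).$$
This expression changes sign once, from negative to positive, and has integral zero. Therefore
$$\int_\theta^\infty\kappa_0\le0\quad\text{for all }\theta\ge1.\tag{8}$$

Let $\kappa_1(t)=(1-|t|)_+^2$. Its transform $K_1(\omega)=4(\omega-\sin\omega)/\omega^3$ lies between two positive multiples of $(1+\omega^2)^{-1}$. Take $\Omega=2g/N$ in Lemma 2. We have $\chi\le\min(1,\Omega^2/\omega^2)$ and $|4/\pi-K_0|\le C\min(1,\omega^2)$, so
$$\frac4\pi\chi-K_0\le\chi\Big(\frac4\pi-K_0\Big)\le A\Omega^2K_1$$
for an absolute constant $A$.

Put $K=K_0+A\Omega^2K_1$ and $Q=K-\frac4\pi\chi\ge0$. If $c_0$ is small enough, then $\sup Q$ is bounded by an absolute constant and
$$q:=\frac1{2\pi}\int Q=1+A\Omega^2-\frac{2\Omega}\pi\in[\tfrac12,1].$$
Lemma 1, (8) and $k_{ij}\ge0$ give $\int Ku\le\int K\log|\omega|\le C$, with $C$ absolute. Lemma 2 gives $\frac1\pi\int\chi u\ge g^2/N$. Hence
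$$-\frac1\pi\int Qu\ge\frac4\pi\frac{g^2}N-C.$$
By (4) and Jensen's inequality for the probability density $Q/(2\pi q)$,
$$V\ge\frac q{\sup Q}\exp\Big(-\frac1{\pi q}\int Qu\Big).$$
The theorem follows from $\frac12\le q\le1$. ∎

**Proof of Lemma 3.** Draw $\theta_1,\dots,\theta_{\lfloor n/2\rfloor}$ independently from $|\mu|/\|\mu\|$, and set $\theta_{n-d}=\theta_d$. Give every link with $j-i\equiv d\pmod n$ the delay $\theta_d$ and the gain $k_d=\frac{\|\mu\|}n\frac{d\mu}{d|\mu|}(\theta_d)$. The Fourier basis diagonalizes $L(s)$, with eigenvalues
$$\ell_r(s)=\sum_{d=1}^{n-1}k_d\Big(1-\cos\frac{2\pi rd}n\Big)e^{-s\theta_d},\qquad1\le r<n.$$
On $\mathbb C_+$ we have $\mathbb E\ell_r=\hat\mu$, $|\ell_r|\le\|\mu\|$ and $|\ell_r'|\le N\|\mu\|$. We claim that, with probability tending to one,
$$|\ell_r(s)-\hat\mu(s)|\le\epsilon|s+\hat\mu(s)|\quad\text{for all }r\text{ and all }s\in\mathbb C_+.$$

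Since $|s+\hat\mu|\ge c(1+|s|)$, the claim is automatic outside a fixed half-disc. Inside it, the derivative bound reduces the claim to $|\ell_r-\hat\mu|\le c\epsilon/2$ on a finite net independent of $n$. Each $\ell_r(s)$ is a sum of $\lfloor n/2\rfloor$ independent terms of size at most $4\|\mu\|/n$. Hoeffding's inequality and a union bound give failure probability $O(ne^{-c'n})$.

The claim implies $|s+\ell_r|\ge(1-\epsilon)|s+\hat\mu|$ on $\mathbb C_+$. This gives stability, the bound on $\Gamma$ (take $s=0$), and the bound on every eigenvalue of the covariance. ∎

**Proof of Lemma 5.** The product of two filters has kernel $\psi_1+\psi_2+\psi_1*\psi_2$. Condition (5) is preserved by sums and by convolution with nonnegative functions. For the second assertion, take $\mu=\mu_0+d\psi+\mu_0*\psi$, which is nonnegative by (5). ∎

**Proof of Proposition 1.** Constants in this proof depend only on $h$. Let $q=(h-a)\mathbf 1_{[0,\infty)}$, and put
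$$P=e^{\hat q}=e^{\hat h-a/s}=1+\hat p,\qquad p=\sum_{k\ge1}q^{*k}/k!.$$
The function $\hat q$ is bounded on $\mathbb C_+$, and $\operatorname{Re}\hat q\ge-\rho$ on the imaginary axis. So $|P|\ge e^{-\rho}$ on $\mathbb C_+$, and $P(0)>0$. By Lemma 6, it suffices to find $F_T\in\mathcal F_T$ with $\sup_{\mathbb C_+}|F_T-PE_T|\to0$.

Both $q$ and $dq$ decay exponentially. Summing the series in exponentially weighted norms shows that, for some $\gamma>0$, $|p(t)|\le Ce^{-\gamma t}$, and that $p$ is Lipschitz on $(1,\infty)$ with $|p'(t)|\le Ce^{-\gamma t}$. With $\nu=\delta_0+p\,dt$, we have $PE_T=1+\hat\psi_T$, where
$$\psi_T=p+\nu*e_T,\qquad\psi_T'=p'+ap+\nu*e_T'\quad\text{a.e. on }(1,\infty).$$
We study $\psi_T$ in three ranges.

*Bounded times.* The functions $e_T$ converge to $e_\infty(t)=a\Theta(at)$ in $C^1$ on compact subsets of $[0,\infty)$, and $1+\hat e_\infty=e^{a/s}$. Hence $\psi_T-\psi_\infty=\nu*(e_T-e_\infty)$ and its derivative tend to zero uniformly on compact sets.

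*Intermediate times.* Let $d=\min(t,T-t)$. We claim that, uniformly as $d\to\infty$,
$$\psi_T(t)/e_T(t)\to P(0),\qquad\psi_T'(t)/e_T(t)\to0.\tag{9}$$
The power series shows that $1\le\Theta(x)\le e^{2\sqrt x}$, that $0\le\Theta'\le\Theta$, and that $\Theta'/\Theta\to0$ at infinity. Since $t(1-t/T)\ge d/2$, it follows that $e_T'/e_T\to0$ as $d\to\infty$.

For $0\le v\le t/2$ we therefore have $e_T(t-v)/e_T(t)=e^{o(1)v}$ and $e_T'(t-v)=o(1)\,e_T(t-v)$. By dominated convergence, this part of the convolutions gives the limits in (9). The part with $v>t/2$, and the terms $p$ and $p'$, are $O(e^{2\sqrt{at}-\gamma t/2})$. They are negligible because $e_T(t)\ge a/(2t)$ when $d\ge1$. This proves (9).

*Late times.* For $t\le T$ we have $e_T(t)\le\frac aT(T-t)e^{2\sqrt{a(T-t)}}$. Consequently, for all $t\ge0$,
$$|\psi_T(t)|\le\frac CT\,e^{\gamma(T-t)/2}.\tag{10}$$

*Truncation.* By (9), we can fix $t_0\ge3$ such that $\psi_T>0$ and $|\psi_T'|\le\psi_T/100$ on $[t_0-1,t_1]$, where $t_1=T-t_0$. Let $\psi=0$ before time $1$ and $\psi=\psi_T$ on $[1,t_1]$. After $t_1$, continue by $\psi'(t)=-z\psi(t-1)$ until $\psi$ first vanishes, and keep it zero from then on.

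The zero is reached before $t_1+2$. Indeed, in units of $\psi(t_1)$,
$$1-0.75x\le\psi(t_1+x)\le1-0.73x\qquad(0\le x\le1).$$
Continuing the equation would give $\psi(t_1+2)\le0.27-0.73\cdot0.625<0$.

For large $T$, the function $\psi$ is nonnegative and satisfies (5):

- On $[1,2]$, we have $\psi_\infty=h$, with $h(1)>0$ and $h'>0$.
- On $[2,t_0]$, admissibility gives $\psi'\ge-o(1)$, while $\psi\ge h(1)-o(1)$ on $[1,t_0]$.
- On $[t_0,t_1]$, we have $z\psi(t-1)\ge0.73\,\psi(t)\ge|\psi'(t)|$.
- After $t_1$, condition (5) holds by construction.

Thus $F_T=1+\hat\psi\in\mathcal F_T$. Finally, $\|\psi-\psi_T\|_{L^1}\to0$, by (10) and because $\psi_\infty=0$ on $[0,1)$. ∎

**Proof of Theorem 3.** Fix a small $\eta>0$. Propositions 1 and 2 give $a$ and $T_0$ such that, for every $T\ge T_0$, some $F_T\in\mathcal F_T$ satisfies
$$|F_T|^{-2}\le e^{(4/\pi+\eta)a}\ \text{ on }\mathbb C_+,\qquad F_T(0)\ge e^{(1-\eta)\sqrt{aT}}.$$
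Take
$$j=\Big\lceil\frac{g^2}{(1-\eta)^2a(N-1)}\Big\rceil,\qquad T=\frac{N-1}j.$$
If $1\le g\le c_\epsilon N$ with $c_\epsilon$ small enough, then $N-1\ge(1-\eta)N$ and $T\ge T_0$.

By Lemma 5, the identity $(s+\frac32e^{-s})F_T^j=s+\hat\mu$ defines a stable measure $\mu\ge0$ on $[1,N]$. It satisfies $\hat\mu(0)\ge\frac32e^g$ and
$$\log V(\mu)\le\log V(\tfrac32\delta_1)+\Big(\frac4\pi+\eta\Big)\Big(a+\frac{g^2}{(1-\eta)^3N}\Big).$$
Choose $\eta$ small in terms of $\epsilon$ and apply Lemma 3 with tolerance $1/3$. The bound on $V$ follows because $\|\mathbf e_i-\frac1n\mathbf 1\|^2=(n-1)/n$. ∎

**Proof of Theorem 4.** For $\eta>0$ and $s=\mathrm i\omega\ne0$, direct calculation gives
$$\operatorname{Re}\frac{e^{-s}}s\ge-1,\qquad\operatorname{Re}\frac{\eta e^{-s}}{s(s+\eta)}=-\frac{\eta(\cos\omega+\eta\sin\omega/\omega)}{\eta^2+\omega^2}\ge-\frac{\eta(1+\eta)}{\eta^2+\omega^2}.\tag{11}$$
The profile $h(t)=a(1-\frac12e^{1-t})\mathbf 1_{\{t\ge1\}}$ is nonnegative and nondecreasing, hence admissible. By (11) with $\eta=1$, it has $\rho\le3a/2$.

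Take $\mu_0$ and $\theta$ from Lemma 4, and choose $a>0$ and $v$ with $e^{3a}V(\mu_0)<v<v_*$. Apply Proposition 1 with $T=N-\theta$, then Lemma 5, and then Lemma 3 with a small tolerance. This proves the theorem for any $c<\sqrt a$. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 1 and from Theorem 3 with $\epsilon=1$ and $g=c_1N$. Part 2 follows from Theorem 4 and from Theorem 2 with $g=\min(\log\Gamma,c_0N)$. Part 3 combines Theorems 2 and 3. ∎

## Appendix C. Derivation of the Extremal Profiles

Call $G$ a *ridge function* if $|G(s)|\le G(\operatorname{Re}s)$ for $\operatorname{Re}s>0$. Transforms of nonnegative measures are ridge functions. The property is preserved by sums, products, and the substitutions $s\mapsto s+\eta$ and $s\mapsto\beta s$ with $\eta,\beta>0$.

Our starting point is the signed measure
$$h_*=\frac\pi2\sum_{j\ge0}\mathbf 1_{[4j+1,\,4j+3]}\,dt+\sum_{j\ge1}(-1)^j\delta_{2j},\qquad\hat h_*(s)=\frac{\pi/(2s)-e^{-s}}{2\cosh s}.$$

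**Lemma 7.** The function $\hat h_*$ is a ridge function, and $\operatorname{Re}\hat h_*(s)\ge\frac\pi4\operatorname{Re}\frac1s-\frac12$ for $\operatorname{Re}s>0$.

*Proof.* The partial fraction expansions of $\tanh$ and $\operatorname{sech}$ give
$$\hat h_*(s)=\frac\pi{4s}-\frac12+\sum_{j\ge0}\Big(1-\frac{(-1)^j}{2j+1}\Big)\frac s{s^2+(j+\frac12)^2\pi^2}.$$
Every summand has nonnegative real part, which proves the inequality.

Next,
$$\hat h_*(s)=\frac{e^{-2s}G(s)+e^{-4s}}{1-e^{-4s}},\qquad G(s)=\pi\frac{\sinh s}s-1.$$
It suffices to show that $G$, which is positive on the real axis, is a ridge function. For $s=\sigma+\mathrm i\omega$ with $\omega\ne0$, put
$$S=\frac{\sinh\sigma}\sigma,\qquad x=\frac{\sin\omega}\omega\in[-\tfrac13,1],\qquad y=\frac{2(1-\cos\omega)}{\omega^2}.$$
The Cauchy–Schwarz inequality applied to $\int_0^1\cos(\omega t/2)\,dt$ gives $y\le(1+x)/2$. Expanding the squares, we find
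$$\frac{|s|^2}{\pi\omega^2}\big(G(\sigma)^2-|G(s)|^2\big)=\pi S^2-2S-\pi x^2+2x\cosh\sigma-y\sigma^2S.$$

Replace $y$ by $(1+x)/2$. The resulting lower bound is concave in $x$, so it suffices to check $x=1$ and $x=-1/3$. Expand it in powers of $\sigma$. The constant terms are $0$ and $8(\pi-3)/9$. For even $j\ge2$, the coefficient of $\sigma^j$ is $(\pi2^{j+1}-b_j)/(j+2)!$, where, respectively,
$$b_j=j(j-1)(j+2)\quad\text{and}\quad b_j=(j+2)\Big(2+\frac{(j+1)(j+2)}3\Big).$$
In both cases $b_2\le24$, $b_4=72$, and $b_{j+2}<4b_j$ for $j\ge4$. Hence $b_j\le3\cdot2^{j+1}$, and all coefficients are nonnegative. ∎

**Lemma 8.** Let $h$ be a profile such that $\hat h(s)-\eta e^{-s}/s$ is a ridge function for some $\eta>0$. Then $\lambda h$ is admissible for all large $\lambda$.

*Proof.* For $k\ge2$, let
$$f_k(t)=(h^{*k})'(t)=h(1)\,h^{*(k-1)}(t-1)+(h'*h^{*(k-1)})(t).$$
Each $f_k$ is continuous on $[2,\infty)$ and vanishes for $t<k$. It is positive on $(k,k+1]$, since only values of $h$ and $h'$ on $[1,2]$ enter there. Also $f_2(2)>0$.

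*Step 1: there is $k_0\ge3$ such that $f_k(t)>0$ whenever $k\ge k_0$ and $t>k$.*

The function
$$\Psi(s)=se^s\hat h(s)=h(1)+\int_0^\infty h'(1+v)e^{-sv}dv$$
is bounded by some $B$ on $\mathbb C_+$. By hypothesis, $\Psi(\sigma)\ge\eta$ for $\sigma>0$. Put
$$\zeta(y)=\frac{\Psi(\sigma(1+\mathrm iy))}{(1+\mathrm iy)\Psi(\sigma)}.$$
For real $y$, the ridge hypothesis and the bound on $\Psi$ give
$$|\zeta(y)|\le1-\frac\eta B\Big(1-\frac1{\sqrt{1+y^2}}\Big),\qquad|\zeta(y)|\le\frac B{\eta\sqrt{1+y^2}}.$$
Use the first bound for bounded $y$ and the second for large $y$. This yields $|\zeta(y)|\le(1+y^2)^{-c}$, with $c>0$ independent of $\sigma$. Moreover, $\zeta$ is analytic and bounded by $2B/\eta$ on the complex disc $|y|\le1/2$.

Given $t>k$, choose $\sigma>0$ to minimize $e^{\sigma(t-k)}(\Psi(\sigma)/\sigma)^k$, which tends to infinity at both ends of $(0,\infty)$. For $k\ge3$, Laplace inversion gives
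$$f_k(t)=\frac{\sigma^2e^{\sigma t}\hat h(\sigma)^k}{2\pi}\int_{\mathbb R}(1+\mathrm iy)\,\xi(y)^k\,dy,\qquad\xi(y)=e^{\mathrm iy\sigma(t-k)/k}\zeta(y).$$
The choice of $\sigma$ means that $\xi'(0)=0$. In particular, $\sigma(t-k)/k=|\zeta'(0)|$ is uniformly bounded. Cauchy's estimates now give
$$\xi(y)=1-vy^2+O(|y|^3),$$
uniformly in $k$ and $t$. The coefficient $v$ is real because $\xi(-y)=\overline{\xi(y)}$, and the bounds on $\zeta$ give $c\le v\le C$.

Substitute $y=x/\sqrt k$. When $ck\ge2$, the integrand is bounded by $(1+cx^2/2)^{-1}$. On bounded sets of $x$, it differs from $e^{-vx^2}$ by $o(1)$ uniformly in $t$. The integral is therefore $k^{-1/2}(\sqrt{\pi/v}+o(1))$ uniformly in $t$, which proves Step 1.

*Step 2: the lower powers.* The function $\sum_k\lambda^kh^{*k}/k!$ jumps upward at $1$, increases on $[1,2]$, and is locally Lipschitz on $[1,\infty)$. By Step 1, it remains to show that
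$$\lambda h'(t)+\sum_{k=2}^{k_0}\frac{\lambda^k}{k!}f_k(t)\ge0\qquad(t\ge2).\tag{12}$$
As $t\to\infty$, we have $h'(t)\to0$ and, by dominated convergence, $f_k(t)\sim a^kt^{k-2}/(k-2)!$. So (12) holds for all $\lambda\ge1$ beyond some $t_*$.

For $t\in[2,t_*]$, let $k$ be the largest index in $\{2,\dots,k_0\}$ with $k<t$, taking $k=2$ when $t=2$. Then $f_k(t)>0$, and the terms of higher index are nonnegative near $t$. The terms of lower index are $O(\lambda^{k-1})$. Hence (12) holds on a neighborhood of $t$ in $[2,t_*]$ for all large $\lambda$. Compactness completes the proof. ∎

**Proof of Proposition 2.** Let $0<\eta<1$, $\beta=1+\eta$ and $\alpha=\pi/(4\beta)$. First damp $h_*$ and restore a positive limit at infinity:
$$h_0=e^{-\eta t}h_*+\alpha\big(1-e^{-\eta(t-1)}\big)\mathbf 1_{\{t\ge1\}}dt,\qquad\hat h_0(s)=\hat h_*(s+\eta)+\frac{\alpha\eta e^{-s}}{s(s+\eta)}.$$
By Lemma 7 and (11), $\hat h_0$ is a ridge function and $\operatorname{Re}\hat h_0(\mathrm i\omega)\ge-1/2$. On $(-\infty,2)$, the distributional derivative of $h_0$ is at least $-2\eta$.

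Next, dilate and smooth. Let $\phi$ be a smooth even probability density supported in $[-\eta,\eta]$, with nonnegative Fourier transform. Define $h_1$ by
$$\hat h_1(s)=\hat h_0(\beta s)\,\hat\phi(s).$$
Then $h_1$ is smooth, vanishes for $t\le1$, has exponentially decaying derivative, and tends to $\alpha/\beta$. Since $2+\eta<2\beta$, we have $h_1'\ge-2\eta$ on $[1,2]$. Its transform is a ridge function, and $\operatorname{Re}\hat h_1(\mathrm i\omega)\ge-1/2$ because $0\le\hat\phi(\mathrm i\omega)\le1$.

Finally, put
$$h=h_1+\big(\eta+6\eta(1-e^{1-t})\big)\mathbf 1_{\{t\ge1\}}.$$
Since $6/e>2$, this is a profile. It satisfies the hypothesis of Lemma 8. We have $a\ge\pi/(4\beta^2)$, and (11) gives $\rho\le\frac12+13\eta$. Thus
$$\frac{2\rho}a\le\frac4\pi(1+\eta)^2(1+26\eta).$$
Choose $\eta$ small, and then replace $h$ by an admissible multiple $\lambda h$. The ratio $2\rho/a$ is unchanged. ∎

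**Proof of Theorem 5.** Inequalities (4) and Lemmas 1 and 2 do not use the signs of the gains. For the lower bound, repeat the proof of Theorem 2 with $\kappa_0(t)=(1-|t|)_+$. Now $K_0\ge0$ and $K_0(0)=1$, so $1$ replaces $4/\pi$ and $q=1+A\Omega^2-\Omega/2$. Both test functions vanish outside $[-1,1]$, so the right side of Lemma 1 is zero for gains of any sign.

For the upper bound, replace $h_*$ by $\sum_{j\ge1}\delta_j$. Its transform
$$\frac1{e^s-1}=\frac1s-\frac12+\sum_{j\ge1}\frac{2s}{s^2+4\pi^2j^2}$$
has real part at least $\operatorname{Re}\frac1s-\frac12$. The construction of $h_1$ above, with $\alpha=1/\beta$, gives a smooth function that vanishes for $t\le1$ and has exponentially decaying derivative. It has $a=\beta^{-2}$ and $\rho\le1/2$, so $2\rho/a\le(1+\eta)^2$.

In the proof of Proposition 1, use $h=h_1$ and take $\psi=\psi_T\mathbf 1_{[1,T]}$. Convergence on $[0,1)$ and estimate (10) require no positivity. Hence $\|\psi-\psi_T\|_{L^1}\to0$, and $F_T=1+\hat\psi$ satisfies both bounds of that proposition. The proof of Theorem 3 now produces a stable signed measure on $[1,N]$, with $1$ in place of $4/\pi$. Lemma 3 realizes it by a network. ∎

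## References

1. C. Somarakis, Y. Ghaedsharaf, N. Motee. Time-delay origins of fundamental tradeoffs between risk of large fluctuations and network connectivity. arXiv:1801.06856.
2. D. Hunt, G. Korniss, B. K. Szymanski. Network synchronization in a noisy environment with time delays: fundamental limits and trade-offs. *Phys. Rev. Lett.* 105 (2010), 068701.
3. Y. Ghaedsharaf, M. Siami, C. Somarakis, N. Motee. Performance improvement in noisy linear consensus networks with time-delay. arXiv:1810.08287.
4. G. Liu, V. Pandey, C. Somarakis, N. Motee. Incremental risk assessment for cascading failures in large-scale multi-agent systems. arXiv:2604.06024.
5. P.-A. Bliman, G. Ferrari-Trecate. Average consensus problems in networks of agents with delayed communications. arXiv:math/0503009.
6. S. Bernard, F. Crauste. Optimal linear stability condition for scalar differential equations with distributed delay. arXiv:1405.7333.
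7. L. Jaurigue, E. Schöll, K. Lüdge. Suppression of noise-induced modulations in multidelay systems. *Phys. Rev. Lett.* 117 (2016), 154101.
8. A. Ramírez, R. Sipahi. Multiple intentional delays can facilitate fast consensus and noise reduction in a multiagent system. *IEEE Trans. Cybern.* 49 (2019).
9. J. Wang, J. Liu, F. Xiao, H. Duan, Y. Zheng. Robustness enhancement of consensus networks: the optimal memory depth. arXiv:2605.29527.
10. J. S. Freudenberg, D. P. Looze. A sensitivity tradeoff for plants with time delay. *IEEE Trans. Automat. Control* 32 (1987).
11. H. Cohn, N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.* 157 (2003).
12. P. Kargaev, E. Korotyaev. Effective masses and conformal mappings. *Comm. Math. Phys.* 169 (1995).
13. S. A. Denisov. Continuous analogs of polynomials orthogonal on the unit circle and Krein systems. *Int. Math. Res. Surv.* (2006).
14. V. De Angelis. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Int. J. Math. Math. Sci.* (2003).
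15. M. Michelen, J. Sahasrabudhe. A characterization of polynomials whose high powers have non-negative coefficients. arXiv:1910.06890.
16. J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.
17. D. V. Widder. *The Laplace Transform.* Princeton University Press, 1941.
18. J. K. Hale, S. M. Verduyn Lunel. *Introduction to Functional Differential Equations.* Springer, 1993.
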